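\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{\bf An Elementary Proof of the Convergence Rate of Sparse Wavelet
Estimation in Functional Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu, Zhang, Mizera, Jiang and Kong estimate the slopes of a partial functional
linear model by composite quantile regression on $N$ wavelet coefficients with
a sparse group lasso penalty. Their main theorem bounds the squared error by
$O_p(N/n)+o_p(N^{-2d})$. We give a short proof that uses no empirical process
theory. The objective function is examined only at fixed parameter values, and
Jensen's inequality on a unit cube, placed halfway between the truth and the
estimate, carries these pointwise bounds over to the minimizer. No
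symmetrization, contraction principle, covering argument or Knight identity is
needed. The proof yields a finite sample bound, does not require a
differentiable error density, and works under a weaker condition on the design.
\end{abstract}

\noindent{\it Keywords:} Functional data analysis; Composite quantile
regression; Sparse group lasso; Convergence rate; Convexity; Jensen's inequality

\section{Introduction}
Functional regression relates a response to covariates that are curves. With
several curves $\bm x(t)=(x_1(t),\ldots,x_m(t))^T$ and scalar covariates
$\bm u\in\mathbb R^q$, a basic model is
\begin{equation}\label{model}
y=\alpha^0+\int_0^1\bm x^T(t)\bm\beta(t)\,dt+\bm u^T\bm\gamma^0+\varepsilon .
\end{equation}
\citet{yu2017} fit it by expanding each slope in $N$ wavelets and minimizing
the composite quantile loss \citep{zou2008} plus a sparse group lasso penalty
\citep{simon2013}. Their main result, Theorem 3.1 of that paper, states that
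slopes of smoothness $d$ are estimated with squared error
$O_p(N/n)+o_p(N^{-2d})$.

The mean of the objective function at a fixed parameter value is easy to
compute. The difficulty is to pass from fixed values to the random minimizer.
In fixed dimension the convexity lemma does this \citep{pollard1991,hjort1993},
but here the dimension grows. The proof of \citet{yu2017} leaves this step
open: it evaluates the mean of the remainder in Knight's identity in each
direction, but does not bound the fluctuations of that remainder.

Complete arguments in growing dimension bound the supremum of an empirical
process \citep{he2000,belloni2019,chinot2020} or take a union bound over a net
\citep{carmon2023}. The shortest route we know is that of \citet{geer2008} and
\citet{belloni2011}, which \citet{kato2011} carried out for the group lasso with
approximation error. After computing the mean and localizing by convexity, one
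symmetrizes the process, removes the check function by the contraction
principle \citep[Theorem 4.12]{ledoux1991}, and bounds a Rademacher average.

In this article, we replace those last three steps by one displayed inequality,
(\ref{key}) below. It combines two known ideas. One is to integrate pointwise
exponential moments over the parameter, as in \citet{ibragimov1981} and in
localized PAC-Bayesian analysis \citep{zhang2006,catoni2007,audibert2010}. The
closest work of this kind is that of \citet{alquier2008}, on estimators drawn at
random near an empirical minimizer, and of \citet{syring2020}, on Gibbs
posteriors, including those built from the check loss. The other idea is to
shrink a fixed body toward an optimizer and use convexity on the image, which is
familiar in online learning \citep{blum1999,hazan2007}. We have not seen the
two combined to give the rate of a quantile regression estimate.

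The paper makes two contributions. First, it proves the theorem without bounding
the supremum of any random process. Apart from the inequalities of Jensen and
Markov, the only probabilistic tool is Hoeffding's lemma for a single bounded
variable. Second, it weakens the hypotheses. This matters because two of the
original conditions, read literally, conflict when $N\to\infty$, whereas ours
can be met for every $N=o(n)$.

Section 2 recalls the wavelet basis and the estimate. Section 3 states the
conditions, the convergence rate and the prediction error bound. Section 4
comments on their scope, and the Appendix contains the proof.

\section{Wavelet-based Sparse Group Lasso}
This section fixes the notation, which follows \citet{yu2017}. We write
$\|\cdot\|$ for both the Euclidean norm and the $L^2[0,1]$ norm.

\subsection{Background on Wavelets}
Let $\varphi_1,\varphi_2,\ldots$ be an orthonormal wavelet basis of $L^2[0,1]$
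with $w$ vanishing moments, listed from coarse to fine scales. Like
\citet{yu2017}, we use one fact from approximation theory
\citep[Theorem 9.5]{mallat2008}: if $g$ lies in the Sobolev space of order $d$
on $[0,1]$ and $0<d<w$, then
\begin{equation}\label{tail}
\sum_{j>N}\langle g,\varphi_j\rangle^2=o(N^{-2d}).
\end{equation}

\subsection{Model Estimation}
We observe $(\bm x_i,\bm u_i,y_i)$, $i=1,\ldots,n$, from model (\ref{model}).
The covariates are treated as fixed, and the curves are square integrable. Let
$\bm v_i$ and $\bm\theta^0$ in $\mathbb R^{mN}$ collect the coefficients
$\langle x_{il},\varphi_j\rangle$ and $\langle\beta_l,\varphi_j\rangle$ for
$l\le m$ and $j\le N$. Put
\[
\bm a_i=(1,\bm v_i^T,\bm u_i^T)^T,\qquad
\Delta_i=\int_0^1\bm x_i^T(t)\bm\beta(t)\,dt-\bm v_i^T\bm\theta^0 .
\]
Fix levels $0<\tau_1<\cdots<\tau_K<1$, and let
$\rho_\tau(x)=x\{\tau-\mathbf 1(x<0)\}$, a convex and 1-Lipschitz function. The
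parameter $\Upsilon=(\alpha_1,\ldots,\alpha_K,\bm\theta,\bm\gamma)$ has
dimension $p=K+mN+q$, where $\bm\theta=(\bm b_1,\ldots,\bm b_m)$ with
$\bm b_l\in\mathbb R^N$. The estimate $\hat\Upsilon$ is any measurable minimizer
of
\begin{equation}\label{objective}
\sum_{i=1}^n\sum_{k=1}^K
\rho_{\tau_k}(y_i-\alpha_k-\bm v_i^T\bm\theta-\bm u_i^T\bm\gamma)+P(\bm\theta),
\qquad
P(\bm\theta)=\lambda_1\|\bm\theta\|_1+\lambda_2\sum_{l=1}^m\|\bm b_l\|,
\end{equation}
where $\lambda_1,\lambda_2\ge0$. The estimated slopes are
$\hat\beta_l=\sum_{j\le N}\hat b_{lj}\varphi_j$. With $F$ the error distribution
function and $\xi_k=F^{-1}(\tau_k)$, the target of $\hat\Upsilon$ is
\[
\Upsilon^0=(\alpha^0+\xi_1,\ldots,\alpha^0+\xi_K,\bm\theta^0,\bm\gamma^0).
\]

\section{Asymptotics}
Let $n\to\infty$ and $N=N_n\to\infty$, with $m$, $q$ and $K$ fixed. The
conditions are numbered as in \citet{yu2017}.
\begin{enumerate}
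\item[] {\bf A1.} The errors are independent with a common density
$f\le\bar f<\infty$. For some $\underline f>0$ and $\eta\in(0,1]$, we have
$f\ge\underline f$ on each interval $[\xi_k-\eta,\xi_k+\eta]$.
\item[] {\bf A2.} The eigenvalues of $n^{-1}\sum_i\bm a_i\bm a_i^T$ lie between
two positive constants $c_1$ and $c_2$.
\item[] {\bf A3.} The norms $\|\bm a_i\|$ are bounded by a constant $M$.
\item[] {\bf A4.} Each $\beta_l$ lies in the Sobolev space of order $d$, where
$0<d<w$.
\item[] {\bf A5.} Both $\lambda_1$ and $\lambda_2$ are $O(\sqrt n)$.
\item[] {\bf A6.} $N=o(n)$.
\end{enumerate}
Our (A1) is weaker than the original, which also requires a bounded continuous
derivative $f'$. Condition (A3) needs a comment. Taking the trace in (A2) gives
$c_1(1+mN+q)\le M^2$, so (A2) and (A3) cannot both hold with fixed constants as
$N\to\infty$. To obtain a result that is not vacuous, we prove the rate under
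the following weaker condition, in which the covariates may depend on $n$.
\begin{enumerate}
\item[] {\bf A3$'$.} (i) There are constants $c_0,r>0$ such that
\[
\frac1n\sum_{i=1}^n\min\{(\bm a_i^T\bm h)^2,|\bm a_i^T\bm h|\}\ge c_0\|\bm h\|^2
\quad\text{whenever }\|\bm h\|\le r .
\]
(ii) $n^{-1}\sum_i\Delta_i^2=o(N^{-2d})$.
\end{enumerate}
Conditions (A2)--(A4) imply (A3$'$) directly. If $\|\bm h\|\le r=1/M$, then
$|\bm a_i^T\bm h|\le1$, so (i) holds with $c_0=c_1$. Letting $N\to\infty$ in
(A3) with $i$ fixed gives $\sum_l\|x_{il}\|^2\le M^2$. Hence
$\Delta_i^2\le M^2\sum_l\sum_{j>N}\langle\beta_l,\varphi_j\rangle^2$, and (ii)
follows from (\ref{tail}). Section 4 shows that (A3$'$) is compatible with (A2).

\begin{thm}\label{main}
Assume (A1)--(A6), or the same conditions with (A3$'$) in place of (A3). Then,
for $l=1,\ldots,m$,
\[
\|\hat\beta_l-\beta_l\|^2
=O_p\left(\frac Nn\right)+o_p\left(\frac1{N^{2d}}\right),
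\]
and $\|\hat\Upsilon-\Upsilon^0\|^2$ obeys the same bound.
\end{thm}

The proof, given in the Appendix, establishes a finite sample inequality. Define
\[
s^2=p+\sum_{i=1}^n\Delta_i^2+\frac{mN\lambda_1^2+m\lambda_2^2}{n},
\]
whose three terms account for the noise, the wavelet approximation and the
penalty. If (A1), (A2) and (A3$'$)(i) hold and $p\le nr^2$, then
\begin{equation}\label{finite}
E\min\{\|\hat\Upsilon-\Upsilon^0\|^2,\,r^2\}\le C_0\,s^2/n,
\end{equation}
where $C_0$ depends only on $K,c_0,c_2,\underline f,\bar f$ and $\eta$.

The prediction error bound of \citet{yu2017} is a consequence, with the true
response understood as the noise-free conditional quantile.

\begin{thm}
Fix $k$, a vector $\bm u$ and square integrable curves $\bm x$. Let $y^*$ be the
$\tau_k$-th quantile of the response at these covariates, and let
$\hat y=\hat\alpha_k+\int_0^1\bm x^T\hat{\bm\beta}+\bm u^T\hat{\bm\gamma}$.
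Under the conditions of Theorem \ref{main},
$|\hat y-y^*|^2=O_p(N/n)+o_p(N^{-2d})$.
\end{thm}

Indeed, by the Cauchy--Schwarz inequality,
\[
|\hat y-y^*|^2\le\Big(1+\|\bm u\|^2+\sum_l\|x_l\|^2\Big)
\Big(\|\hat\Upsilon-\Upsilon^0\|^2+\sum_l\|\hat\beta_l-\beta_l\|^2\Big).
\]

\section{Discussion}
We have obtained the rate of \citet{yu2017} from pointwise bounds and convexity
alone. The remarks below concern its scope and are not used in the proof.

Conditions (A2) and (A3$'$) can hold together for any $N=o(n)$. Take $n=2n'$
large. By \citet{figiel1977}, there is an absolute constant $c_*\in(0,1]$ such
that $\|\cdot\|_1\ge c_*\sqrt{n'}\|\cdot\|$ on a subspace of $\mathbb R^{n'}$
whose dimension is proportional to $n'$. Form a matrix from $mN+q$ orthogonal
columns of length $\sqrt{n'}$ in that subspace, call its rows $\bm g_j^T$, and
let the $\bm a_i^T$ be the $n$ vectors $(1,\pm\bm g_j^T)$. Then the matrix in
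(A2) is the identity, and $n^{-1}\sum_i|\bm a_i^T\bm h|\ge c_*\|\bm h\|/2$. The
inequality $\min(x^2,|x|)\ge\delta|x|-\delta^2$ holds for $0\le\delta\le1$, and
with $\delta=c_*\|\bm h\|/4$ it gives (i) for $r=1$. Part (ii) holds if the
curves lie in the span of the first $N$ wavelets. More generally, it follows
from (\ref{tail}) if their empirical second moment operators are uniformly
bounded.

Another way to repair (A3) is to let $M=M_n$ grow. Since $C_0$ does not depend
on $r$, we may take $r=1/M_n$ in (\ref{finite}). The rate then persists if (ii)
holds and $M_n^2(N/n+N^{-2d})\to0$.

Under (A3$'$), the proof never uses how the $\bm v_i$ were computed. They may
come from a discrete wavelet transform of sampled curves, in which case
$\Delta_i$ includes the discretization error. The original proof takes
$\Delta_i=o(N^{-2d})$ throughout, which is more than (ii) requires.

Finally, our argument pays for the full dimension $p$, as Theorem \ref{main}
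does. It does not recover the bounds of \citet{belloni2011} and
\citet{kato2011}, which adapt to sparsity and allow $p>n$. Whether it can be
adapted to that setting is a question for further work.

\section{Appendix}
\subsection{Proof of Theorem \ref{main}}
We begin with the passage from fixed points to a random one.

\begin{lem}\label{cube}
Let $\mathcal B\subset\mathbb R^p$ be a closed ball about the origin of radius
at least $\sqrt p$. Let $G$ be a random convex function on $\mathbb R^p$, with
$|G|$ bounded on $\mathcal B$ by a nonrandom constant. Suppose that, for some
$\kappa,B>0$,
\[
E\,G(\bm z)\le B\quad(\bm z\in[-1,1]^p),\qquad
E\,e^{-G(\bm z)}\le e^{B-2\kappa\|\bm z\|^2}\quad(\bm z\in\mathcal B).
\]
Then every random point $\bm\zeta\in\mathcal B$ with $G(\bm\zeta)\le0$ satisfies
$\kappa E\|\bm\zeta\|^2\le6B+2p\log(\pi/\kappa)$.
\end{lem}

\begin{proof}
Let $\mathcal U=[-\frac12,\frac12]^p$. For $\bm h\in\mathcal U$, the point
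$\bm\zeta/2+\bm h$ is the midpoint of $\bm\zeta$ and $2\bm h$. It therefore lies
in $\mathcal B$ and satisfies $G(\bm\zeta/2+\bm h)\le G(2\bm h)/2$. The cube
$\bm\zeta/2+\mathcal U$ has volume one and center $\bm\zeta/2$, so Jensen's
inequality gives
\begin{equation}\label{key}
\frac\kappa4\|\bm\zeta\|^2-\frac12\int_{\mathcal U}G(2\bm h)\,d\bm h
\le\int_{\bm\zeta/2+\mathcal U}\{\kappa\|\bm z\|^2-G(\bm z)\}\,d\bm z
\le\log\int_{\mathcal B}e^{\kappa\|\bm z\|^2-G(\bm z)}\,d\bm z .
\end{equation}
The two outer integrals do not involve $\bm\zeta$. Taking expectations, and
using $E\log\le\log E$ and Fubini's theorem, we get
\[
\frac\kappa4E\|\bm\zeta\|^2-\frac B2
\le\log\int_{\mathbb R^p}e^{B-\kappa\|\bm z\|^2}\,d\bm z
=B+\frac p2\log\frac\pi\kappa . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
As shown in Section 3, we may assume (A3$'$). By (A6) we may also assume
$p\le nr^2$. Let $\mathcal B$ be the ball of radius $r\sqrt n$, and let
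$Q(\bm z)$ be the value of (\ref{objective}) at $\Upsilon^0+\bm z/\sqrt n$ minus
its value at $\Upsilon^0$. Then $Q$ is convex, $Q(\bm0)=0$, and $Q$ has a
nonrandom Lipschitz constant. We check that a multiple of $Q$ meets the two
bounds of Lemma \ref{cube}.

Fix $\bm z=(z_1,\ldots,z_K,\bm z_\theta,\bm z_\gamma)\in\mathcal B$. Put
$\bm z^{(k)}=(z_k,\bm z_\theta,\bm z_\gamma)$ and
$\mu_{ik}=\bm a_i^T\bm z^{(k)}/\sqrt n$. Since $\|\bm z^{(k)}\|\le\|\bm z\|$ and
$\sum_k\|\bm z^{(k)}\|^2\ge\|\bm z\|^2$, Conditions (A3$'$) and (A2) give
\begin{equation}\label{design}
c_0\|\bm z\|^2\le\sum_{i,k}\min(\mu_{ik}^2,|\mu_{ik}|)
\le\sum_{i,k}\mu_{ik}^2\le c_2K\|\bm z\|^2 .
\end{equation}
We have $Q(\bm z)=\sum_iY_i+D$, where the variables
\[
Y_i=\sum_k\big\{\rho_{\tau_k}(\varepsilon_i-\xi_k+\Delta_i-\mu_{ik})
-\rho_{\tau_k}(\varepsilon_i-\xi_k+\Delta_i)\big\}
\]
are independent with $|Y_i|\le\sum_k|\mu_{ik}|$. The change $D$ in the penalty
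is nonrandom, and
\[
|D|\le P(\bm z_\theta)/\sqrt n
\le(\lambda_1\sqrt{mN}+\lambda_2\sqrt m)\|\bm z\|/\sqrt n\le2s\|\bm z\| .
\]

\emph{The mean.} The function
$H_k(x)=E\{\rho_{\tau_k}(\varepsilon-\xi_k-x)-\rho_{\tau_k}(\varepsilon-\xi_k)\}$
vanishes at zero and has derivative $H_k'(x)=F(\xi_k+x)-F(\xi_k)$. By (A1), this
derivative is $\bar f$-Lipschitz, has the sign of $x$, and has absolute value at
least $\underline f\eta\min(|x|,1)$. Integration gives, for all real $x$ and
$\Delta$,
\[
\tfrac12\underline f\eta\min(x^2,|x|)\le H_k(x)\le\tfrac12\bar fx^2,\qquad
|H_k(x-\Delta)-H_k(-\Delta)-H_k(x)|\le\bar f|\Delta|\,|x| .
\]
Now $EY_i=\sum_k\{H_k(\mu_{ik}-\Delta_i)-H_k(-\Delta_i)\}$. By the
Cauchy--Schwarz inequality and (\ref{design}),
\[
\Big|EQ(\bm z)-\sum_{i,k}H_k(\mu_{ik})\Big|
\le\bar f\sum_{i,k}|\Delta_i\mu_{ik}|+|D|
\le(\bar fK\sqrt{c_2}+2)\,s\|\bm z\| .
\]
Set $c=\underline f\eta c_0/4$. The last bound is at most $c\|\bm z\|^2$ plus a
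constant multiple of $s^2$. By (\ref{design}), $\sum_{i,k}H_k(\mu_{ik})$ lies
between $2c\|\bm z\|^2$ and $\bar fc_2K\|\bm z\|^2/2$. Hence
\begin{equation}\label{mean}
c\|\bm z\|^2-Cs^2\le EQ(\bm z)\le C(\|\bm z\|^2+s^2),
\end{equation}
where $C$ depends only on $K,c_0,c_2,\underline f,\bar f$ and $\eta$.

\emph{The exponential moment.} If $|Y|\le\ell$, then
$\log Ee^{-tY}\le-tEY+t^2\ell^2/2$. This is the lemma of \citet{hoeffding1963};
it holds because the second derivative in $t$ of the left side is the variance
of a distribution on $[-\ell,\ell]$. Apply it to each $Y_i$ with $t=c/(c_2K^2)$.
Since $\sum_i(\sum_k|\mu_{ik}|)^2\le c_2K^2\|\bm z\|^2$ by (\ref{design}),
\begin{equation}\label{mgf}
\log Ee^{-tQ(\bm z)}\le-tEQ(\bm z)+\tfrac12tc\|\bm z\|^2
\le tCs^2-\tfrac12tc\|\bm z\|^2 .
\end{equation}

\emph{Conclusion.} On $[-1,1]^p$ we have $\|\bm z\|^2\le p\le s^2$. So, by
(\ref{mean}) and (\ref{mgf}), Lemma \ref{cube} applies to $G=tQ$ with
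$\kappa=tc/4$ and $B=2tCs^2$. Let $\hat{\bm z}=\sqrt n(\hat\Upsilon-\Upsilon^0)$,
and let $\bm\zeta$ be the point of $\mathcal B$ nearest to $\hat{\bm z}$. It lies
on the segment from $\bm0$ to $\hat{\bm z}$, and $Q(\hat{\bm z})\le Q(\bm0)=0$,
so $Q(\bm\zeta)\le0$. The lemma gives $E\|\bm\zeta\|^2\le C_0s^2$. This is
(\ref{finite}), because
$\|\bm\zeta\|^2=n\min\{\|\hat\Upsilon-\Upsilon^0\|^2,r^2\}$.

By (A3$'$), (A5) and (A6), $s^2/n=O(N/n)+o(N^{-2d})\to0$. For any $T>0$ we thus
have $Ts^2/n<r^2$ for all large $n$, and Markov's inequality then gives
\[
\Pr\big(\|\hat\Upsilon-\Upsilon^0\|^2>Ts^2/n\big)\le C_0/T .
\]
Therefore $\|\hat\Upsilon-\Upsilon^0\|^2=O_p(s^2/n)=O_p(N/n)+o_p(N^{-2d})$.
Finally, by Parseval's identity, (A4) and (\ref{tail}),
\[
\|\hat\beta_l-\beta_l\|^2
\le\|\hat\Upsilon-\Upsilon^0\|^2+\sum_{j>N}\langle\beta_l,\varphi_j\rangle^2
=O_p(N/n)+o_p(N^{-2d}). \qedhere
\]
\end{proof}

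\end{document}
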